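# Learning to Cheat: Stake Thresholds for No-Regret Providers in Restaking-Based Verifiable Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restaking protocols deter model substitution by slashing a provider's stake when an audit catches it. Shang, Yu and Chen showed that a forward-looking provider can profit by running its stake down on purpose. We show that foresight is unnecessary: finding out whether cheating pays can consume the stake.

Our provider serves $K$ services under one stake and does not know its detection probabilities. Whatever their values, its regret against cheating over $T$ rounds is at most $R\le T^{1-\Omega(1)}$ per service. We assume no ejection, top-ups or false accusations. For every non-increasing fine schedule with stake $T^{o(1)}$ we find a sharp threshold. Below it, every such provider cheats on almost all queries. Above it, some such provider is deterred, and for $R=T^{o(1)}$ so are KL-UCB and Thompson sampling.

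For a fixed slashing fraction $\alpha$, the threshold stake is $\exp((2+o(1))\sqrt{aK\ln(T/R)})$, where $a=-\ln(1-\alpha)$. Asymptotically, harsher slashing therefore needs more capital, and so does sharing the stake. We then give a mechanism that forgives logarithmically many detections. With any stake that strictly passes the one-round test, and with probability arbitrarily close to one, it holds KL-UCB and Thompson sampling to $O(\ln t)$ cheats by every round $t$ and never slashes them.

## 1 Introduction

In restaking-based verifiable inference, a provider posts a stake $S$ and answers queries. A cheaper substitute model saves it $\Delta$ per query. The substitution is detected with probability $p$, and detection costs a fraction $\alpha$ of the remaining stake. The customary one-round security test is $p\alpha S\ge\Delta$. Shang, Yu and Chen [1] observed that each detection lowers all later fines. They showed that deterring a provider with discount factor $\delta$ requires the stake to be larger by a factor $1+\delta p\alpha/(1-\delta)$, about $1.04$ in their calibration.

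Their provider knows $p$ and plans the depletion. An audit of model outputs, however, must tolerate numerical discrepancies, and a provider may not know how often its substitute will pass. It can find out by trying. A bandit learner appears in the simulations of [1], but the theory there does not cover it. We ask: **does the stake last long enough to teach a learner that cheating does not pay?**

Two effects compete. Suppose the expected fine is $m$ times the saving. Then $n$ detections give about $n\ln m$ nats of evidence against cheating. A provider with regret $R$ needs about $\Lambda=\ln(T/R)$ nats before it can afford to stay honest for $T$ rounds. But the same detections reduce $m$ to $me^{-an}$. The evidence is thus about $n(\ln m-an)$, which peaks and then falls. If the peak is below $\Lambda$, the provider keeps testing until cheating does pay.

We make this precise when slashing is the only sanction, the stake is never refilled, and honest answers are never fined. The quantities $K$ and $p$ are fixed, $R\le T^{1-\Omega(1)}$, and $\Delta=1$.

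- **A capacity for fine schedules.** Each non-increasing schedule has an explicit capacity $\Gamma$. If $S=T^{o(1)}$, every no-regret provider gives at most $Re^{\Gamma+o(\Lambda)}$ honest answers per service, with high probability. The threshold $\Gamma=\Lambda$ is sharp (Theorems 1 and 2).
- **Threshold stakes.** The threshold is $\exp((2+o(1))\sqrt{aK\Lambda})$ for fixed $\alpha$. It is $eCK\Lambda/p$ for the best $\alpha$, and $CK\Lambda/p$ for the best non-increasing schedule, where $C\to6.18$ as $p\to0$. In none of these cases does sharing the stake save capital to first order (Corollaries 1 and 2).
- **History-dependent audits.** For one service, the fixed-$\alpha$ lower bound extends to adaptive audit rates and reputation-weighted fines, including those of [1] (Theorem 3).
- **A bounded-stake mechanism.** Free warnings let a constant stake deter a class of learners that includes KL-UCB and Thompson sampling (Theorem 4). Some leniency is unavoidable. At a constant audit rate, passing the one-round test at every query against a no-regret provider takes stake $(1+o(1))K\Lambda/(p\ln\Lambda)$ (Corollary 3).

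## 2 Background and Related Work

The depletion effect, and the model we start from, are due to Shang, Yu and Chen [1]. Qazi [2] gives incentive conditions for informed providers whose stake is restored after each slash. Durvasula and Roughgarden [3] study cascading attacks on shared stake. The cost of sharing found here has a different cause: a detection on one service lowers the fines of all services, but teaches the provider about only one.

In law and economics, Emons [4] shows that an informed, wealth-constrained offender with two opportunities should lose everything at the first offence. Friehe [5] shows that imperfect knowledge of the detection probability can justify escalating fines. D'Antoni, Lehrer, Tabbach and Solan [6] treat the offender as a Bayesian bandit player and study what the enforcer should disclose. Rubinstein [7] uses an allowance that grows with time to excuse accidental offences. Our allowance instead pays for deliberate experiments. We know of no earlier determination of the collateral needed against a no-regret offender.

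Mechanism design against no-regret agents is studied in [8, 9]. Ordinary regret ignores a learner's influence on its future payoffs [10], so it describes a provider that does not plan the depletion.

Our lower bounds use the change of measure of Lai and Robbins [11], and Lemma 4 is essentially their bound. Theorem 1 needs a further argument. The relevant alternative moves as the stake erodes, and honesty under the early, large fines earns negative regret that can pay for honesty later.

## 3 Model and Definitions

### 3.1 System Architecture

One stake $S\ge1$ secures $K$ services. In each round $t=1,2,\dots$ the provider answers one query for each service, in a fixed order. Before each query the protocol posts a fine $F\ge0$, which is at most the remaining stake.

An honest answer earns a fixed reward. A cheat on service $i$ earns one unit more. With probability $p_i$ it is detected, and $F$ is taken from the stake. The provider observes fines and detections, and knows only that each $p_i$ lies in $(0,c]$, where $c$ is the audit rate. Its strategy may be randomized and may depend on the protocol and on $T$.

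The true values are $p_1=\dots=p_K=p<1$, and probabilities refer to them unless stated otherwise. We give each service a tape of independent Bernoulli$(p_i)$ bits, one of which is read at each cheat.

The *margin* of a query is $pF$. The query satisfies *1-Round IC* if its margin is at least $1$.

A *schedule* is a sequence $F_0\ge F_1\ge\dots\ge0$ with $\sum_nF_n\le S$. The fine $F_n$ is posted after $n$ detections in total. Its margin satisfies

$$m_n:=pF_n\le pS/(n+1). \tag{1}$$

Proportional slashing is the schedule $F_n=\alpha S(1-\alpha)^n$.

### 3.2 Learning Providers

Let $F_{s,i}$ be the fine posted on service $i$ in round $s$. The regret for not having cheated is

$$\mathrm{Reg}_i(t)=\sum_{s\le t}\mathbf 1[\text{honest on } i \text{ in round } s]\,(1-p_iF_{s,i}).$$

**Definition 1 (No-Regret Provider).** A provider is *$R$-no-regret* if $\mathbb E\max_{0\le t\le T}\mathrm{Reg}_i(t)\le R$ for every $i$ and every $(p_1,\dots,p_K)\in(0,c]^K$.

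Under a schedule the terms $1-p_iF_{s,i}$ are non-decreasing in $s$, so the maximum is just $\mathrm{Reg}_i(T)^+$. Regret against honesty needs no assumption, since it is at most the expected total fine and hence at most $S$.

A provider that always cheats satisfies Definition 1, so positive results must concern providers that respond to evidence. Suppose the *record* on a service is $(k,n)$, meaning $k$ cheats of which $n$ were detected. The *evidence* against cheating at fine $F$ is

$$G=k\,\mathrm{kl}(n/k,\,1/F)\quad\text{if } nF>k,\qquad G=0\quad\text{otherwise},$$

where $\mathrm{kl}$ is the Bernoulli relative entropy.

**Definition 2 (Cautious Provider).** A provider is *cautious* if, at any query of round $t$ with $G>\ln t$, it cheats with conditional probability at most $e^{-G}$.

We use three standard rules, applied separately on each service:

- the *$\gamma$-test* cheats if and only if $G\le\gamma$;
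- *KL-UCB* [12] cheats if and only if $G\le\ln t$;
- *Thompson sampling* [13] draws $\xi\sim\mathrm{Beta}(n+1,k-n+1)$ and cheats if and only if $\xi F\le1$.

### 3.3 Security Notions

We fix $K$, $p$ and $\beta>0$, let $T\to\infty$, and assume $1\le R\le T^{1-\beta}$. Thus $\Lambda=\ln(T/R)=\Theta(\ln T)$. The stake and the protocol may depend on $T$. Throughout, $\varepsilon\in(0,1)$ is fixed, and "w.h.p." means with probability tending to one.

**Definition 3 (Collapsing and Holding).** Over $T$ rounds, a protocol *collapses* if every $R$-no-regret provider w.h.p. cheats on all but $o(T)$ queries. It *holds* if some $R$-no-regret provider w.h.p. cheats only $T^{o(1)}$ times and, when $R=T^{o(1)}$, every cautious provider does too.

**Lemma 1 (Standard Learners).**

1. *KL-UCB and Thompson sampling are cautious. KL-UCB is $O(\ln^3T)$-no-regret. Under a schedule, Thompson sampling is $O(S^4\ln T)$-no-regret.*
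2. *Let $\gamma=(1+\varepsilon)\Lambda$. The $\gamma$-test is $R$-no-regret for large $T$. If $R=T^{o(1)}$, a cautious provider w.h.p. never cheats at evidence above $\gamma$ during the $T$ rounds.*

The proof is in Appendix A. By part 1, both sides of our thresholds for schedules apply to KL-UCB and Thompson sampling, with $\Lambda\sim\ln T$.

## 4 The Learning Gap

### 4.1 Honesty Requires Evidence

We compare the true probability $p$ with alternatives $p/y$, where $y\ge1$. Put

$$\mu=\frac{1-p}{p},\qquad d(y)=\ln\frac{1-p/y}{1-p},\qquad I(y)=\ln y-\mu\,d(y),$$

and set $I(y)=0$ for $y<1$. For $y\ge1$, the quantity $I(y)=\mathrm{kl}(p,p/y)/p$ is the information gained per detection. Its derivative is $(y-1)/(y(y-p))$. Integrating gives, for $y\ge1$, $x\ge0$ and $\theta\ge1$,

$$\ln y-1+\frac1y\le I(y)\le\ln y,\qquad I(1+\theta x)\le\theta^2I(1+x). \tag{2}$$

The last inequality follows by substituting $u=\theta v$ in $I(1+\theta x)=\int_0^{\theta x}\frac{u\,du}{(1+u)(1+u-p)}$.

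On a given tape, let $X_n$ count the undetected cheats before the $n$th detection, with $X_0=0$. Define

$$\ell_n(y)=n\ln y-X_n\,d(y).$$

Let $\mathbb P^{i,y}$ be the law of play when $p_i$ alone is changed to $p/y$, and let $\mathrm{Reg}^y_i$ be the regret computed with that value. Let $L_i^y(t)$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb P^{i,y}$ over the first $t$ rounds. If the record on service $i$ is then $(k,n)$, we have

$$L^y_i(t)=n\ln y-(k-n)\,d(y)\le\ell_n(y). \tag{3}$$

For $F>1$, the evidence $G$ is the largest log-likelihood ratio of a detection probability $x\ge1/F$ to the probability $1/F$. It is also non-decreasing in $F$. Taking $F=y/p$ and $x=p$ shows that

$$G\ge\ell_n(y)\quad\text{if the record is }(n+X_n,\,n)\text{ and the margin is at least }y>1. \tag{4}$$

**Lemma 2 (Typical Tapes).** *Let $N=T^{o(1)}$ be a positive integer. There is a deterministic $z=o(\sqrt\Lambda)$ such that w.h.p., on every tape, $N+X_N\le N\Lambda$ and*

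$$|\ell_n(y)-nI(y)|\le z\sqrt{nI(y)}\qquad\text{for all }n\le N,\ y\ge1.$$

The proof is in Appendix A. We call such tapes *typical*.

**Lemma 3 (Change of Measure).** *For an $R$-no-regret provider and any $i$, $y\ge1$, $\rho>0$ and $\lambda$,*

$$\mathbb P\bigl(\exists\,t\le T:\ \mathrm{Reg}_i^y(t)\ge\rho\ \text{ and }\ L^y_i(t)\le\lambda\bigr)\le e^\lambda R/\rho.$$

*Proof.* Let $\sigma$ be the first such round. The event $\{\sigma=t\}$ is determined by the first $t$ rounds, and on it the likelihood ratio is at most $e^\lambda$. Hence $\mathbb P(\sigma\le T)\le e^\lambda\,\mathbb P^{i,y}(\sigma\le T)$. Markov's inequality and Definition 1 bound the last probability by $R/\rho$. ∎

### 4.2 The Main Gap Theorem

**Definition 4 (Capacity).** The *capacity* of a schedule is

$$\Gamma=\max_{\nu=0,1,2,\dots}\ \nu\,I(m_{K\nu}).$$

The term with index $\nu$ is the typical evidence on one service once every service has had $\nu$ detections.

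**Theorem 1 (Learning Gap).** *Take any schedule with $S=T^{o(1)}$. Every $R$-no-regret provider w.h.p. gives at most $Re^{\Gamma+\varepsilon\Lambda}$ honest answers on each service in $T$ rounds. In particular, the schedule collapses if $\limsup\Gamma/\Lambda<1$.*

*Proof.* We may assume $\Gamma\le(1-\varepsilon)\Lambda$, since otherwise the bound exceeds $T$. Set

$$\eta=\frac{\varepsilon}{100},\quad \theta=1+3\eta,\quad N=\lceil2S\rceil,\quad t_0=Re^{\Gamma+\varepsilon\Lambda/2},\quad t_1=\lceil t_0N^{2/\eta}\rceil.$$

Then $t_0=T^{\Omega(1)}$, and $t_1=t_0T^{o(1)}\le T$ for large $T$. Let $n_s$ be the total number of detections before round $s$. Steps 1–3 show that $n_{t_1}\ge N$ w.h.p.

Suppose that $n_{t_1}<N$ and the tapes are typical. Then each service sees at most $N\Lambda=o(t_0)$ cheats before round $t_1$.

*Step 1: a round at which earlier fines matter little.* Put

$$x_s=\max\{m_{n_s}-1,\ 1/N\},$$

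so that $1/N\le x_s<N$. Let $t$ maximize $s^\eta x_s$ over $1\le s\le t_1$. Since $t_1^\eta x_{t_1}\ge t_0^\eta N$, we have $t>t_0$. Maximality also gives

$$\sum_{s\le t}x_s\le x_t\sum_{s\le t}(t/s)^\eta\le\frac{t\,x_t}{1-\eta}.$$

*Step 2: large regret under an alternative.* Let $y=1+\theta x_t$. Every margin in round $s$ is at most $1+x_s$. An honest answer in that round therefore adds at least $(\theta x_t-x_s)/y$ to $\mathrm{Reg}^y_i$. For every $i$ and large $T$,

$$\mathrm{Reg}_i^y(t-1)\ge\frac{x_t}{y}\Bigl(\theta\,(t-1-N\Lambda)-\frac{t}{1-\eta}\Bigr)\ge\frac{\eta\,t\,x_t}{y}\ge\frac{\eta\,t_0}{N+2}.$$

*Step 3: little evidence against that alternative.* Let $i$ be a service with the fewest detections before round $t$, say $\nu$ of them. Then $K\nu\le n_t<N$. Hence $\nu I(m_{n_t})\le\Gamma$, and $\nu I(1+1/N)\le1$. By (2),

$$\nu I(y)\le\theta^2(\Gamma+1)\le\Gamma+\varepsilon\Lambda/10+2.$$

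By (3) and Lemma 2, $L_i^y(t-1)\le\Gamma+\varepsilon\Lambda/4$ for large $T$.

The value of $y$ is determined by $n_t$, so it lies in a fixed set of at most $N$ numbers. Lemma 3 and a union bound over $(i,y)$ give

$$\mathbb P(n_{t_1}<N)\le o(1)+KN\,e^{\Gamma+\varepsilon\Lambda/4}\,\frac{R(N+2)}{\eta\,t_0}=o(1)+T^{o(1)}e^{-\varepsilon\Lambda/4}\to0.$$

*Step 4: after depletion.* If $n_{t_1}\ge N$, then by (1) all margins from round $t_1$ on are below $1/2$. Let $H_i$ count the honest answers on service $i$ from that round on. Under the true probabilities,

$$\mathrm{Reg}_i(T)\ge H_i/2-St_1.$$

By Markov's inequality, $\mathrm{Reg}_i(T)\le t_1$ w.h.p. The total number of honest answers on $i$ is then at most $(2S+3)t_1=t_0T^{o(1)}\le Re^{\Gamma+\varepsilon\Lambda}$. ∎

**Theorem 2 (Sharpness).** *A schedule with $S=T^{o(1)}$ and $\Gamma\ge(1+\varepsilon)\Lambda$ holds.*

*Proof.* Put $\gamma=(1+\varepsilon/2)\Lambda$. By Lemma 1, it suffices to bound the cheats along plays in which the provider never cheats at evidence above $\gamma$.

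Let $\nu$ attain $\Gamma$. Then $m_{K\nu}>1$, so $1\le\nu<N:=\lceil2S\rceil$. On typical tapes, $\ell_\nu(m_{K\nu})\ge\Gamma-z\sqrt\Gamma>\gamma$ for large $T$.

Suppose the provider cheats on some service after its $\nu$th detection there, and consider the first such cheat. At that moment every service has at most $\nu$ detections, so the margin is at least $m_{K\nu}$. The record on the service in question is $(\nu+X_\nu,\nu)$. By (4), $G>\gamma$, a contradiction. Each service therefore sees at most $\nu+X_\nu\le N\Lambda$ cheats. ∎

### 4.3 Quantification for Slashing Rules

In this subsection $S=T^{o(1)}$.

**Corollary 1 (Fixed Slashing Fraction).** *Fix $\alpha\in(0,1)$ and let $a=-\ln(1-\alpha)$. Proportional slashing collapses if $\ln S\le(2-\varepsilon)\sqrt{aK\Lambda}$. It holds if $\ln S\ge(2+\varepsilon)\sqrt{aK\Lambda}$.*

*Proof.* Here $m_{K\nu}=m_0e^{-aK\nu}$ with $m_0=p\alpha S$. By (2),

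$$\Gamma\le\max_{\nu\ge0}\nu(\ln S-aK\nu)\le\frac{(\ln S)^2}{4aK}.$$

Conversely, take $\nu=\lfloor\ln m_0/(2aK)\rfloor$. As $S\to\infty$, (2) gives $\Gamma\ge\nu(\tfrac12\ln m_0-1)=(1-o(1))(\ln S)^2/(4aK)$. Apply Theorems 1 and 2. ∎

This reverses two lessons of the one-round test. First, the threshold increases with $\alpha$. Second, $K$ separate stakes suffice with total capital $K\exp((2+o(1))\sqrt{a\Lambda})$. One shared stake needs this amount raised to the power $\sqrt K+o(1)$.

Next we let the rule depend on the horizon. Let $C=\min_{y>1}y/I(y)$, attained at $y_*$. As $p\to0$, $I(y)\to\ln y-1+1/y$, which gives $y_*\approx4.92$ and $C\approx6.18$.

**Corollary 2 (Optimal Rules).**

1. *If $pS\le(1-\varepsilon)CK\Lambda$, every schedule collapses. If $pS\ge(1+\varepsilon)CK\Lambda$, the schedule with $\lfloor pS/y_*\rfloor$ equal fines $y_*/p$ holds.*
2. *If $pS\le(1-\varepsilon)eCK\Lambda$, proportional slashing collapses for every choice of $\alpha$. If $pS\ge(1+\varepsilon)eCK\Lambda$, it holds with $\alpha=ey_*/(pS)$.*

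*Proof.* We always have $\nu I(m_{K\nu})\le\nu m_{K\nu}/C$.

For any schedule, (1) gives $\nu m_{K\nu}\le pS/K$, so $\Gamma\le pS/(CK)$. The equal fines have capacity $pS/(CK)-O(1)$.

For proportional slashing, $\nu m_{K\nu}\le pS\alpha\nu e^{-\alpha K\nu}\le pS/(eK)$, so $\Gamma\le pS/(eCK)$. With the stated $\alpha$ and $\nu=\lfloor1/(\alpha K)\rfloor$, we have $m_{K\nu}\to y_*$. Hence $\Gamma\ge(1-o(1))\,pS/(eCK)$. Apply Theorems 1 and 2. ∎

Proportional slashing, even when tuned, thus needs $e$ times the capital of equal fines. At the threshold the tuned fraction is $I(y_*)/(K\Lambda)$, about $0.80/(K\Lambda)$ for small $p$. This gives a reason for partial slashing even when audits never accuse an honest provider.

### 4.4 A Generic Class Result

The mechanism of [1] raises audit rates and slashing fractions after suspicious histories. To cover it, take $K=1$ and let the protocol post an audit rate $c_t\in[c_0,1]$ along with each fine, where $c_0>0$ is fixed. Both may depend on the public history.

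An audit catches a cheat with a fixed probability $\pi\in(0,1]$ unknown to the provider. Audits may be public, and the history may contain risk signals whose conditional law does not depend on $\pi$. Definition 1 now uses $c_s\pi$ in place of $p_i$, and is required for all $\pi\in(0,1]$.

**Theorem 3 (History-Dependent Protocols).** *Fix $\alpha\in(0,1)$ and let $a=-\ln(1-\alpha)$. Suppose that in this model the fine after $n$ detections is always at most $B(1-\alpha)^n$, where $B\ge1$. If $\ln B\le(2-\varepsilon)\sqrt{a\Lambda}$, the protocol collapses.*

*Proof.* Run the proof of Theorem 1 with $m_n=B(1-\alpha)^n$, $S=B/\alpha$, alternatives $\pi/y$, and $I(y)=\ln^+y$. That proof uses four facts, and each remains true.

1. The margin after $n$ detections is at most $m_n$, and $m_n\le S/(n+1)$.
2. The two upper bounds in (2) hold for $\ln^+$.
3. The expected number of cheats up to the $N$th detection is at most $N/(c_0\pi)$. So w.h.p. there are at most $N\Lambda$.
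4. After $\nu$ detections the log-likelihood ratio is at most $\nu\ln y$. Each detection contributes $\ln y$, and every other observation contributes at most $0$.

Lemma 3 is unchanged. As in Corollary 1, the capacity is at most $(\ln B)^2/(4a)\le(1-\varepsilon/2)^2\Lambda$. ∎

In [1], the reputation posterior equals $1$ forever after the first detection. For a provider that stays bonded, each later detection removes the fraction $\alpha=\alpha_0+\alpha_1$ of the stake. When $0<\alpha<1$, Theorem 3 applies with $B=S/(1-\alpha)$.

## 5 Mechanism Design for Learning Providers

### 5.1 Design Goals

We return to the model of Section 3. We want a rule with a constant audit rate, a constant stake shared by all services, and no knowledge of the horizon. The schedules above fail because the provider's experiments are paid for out of the stake. We therefore let it experiment for free, slightly ahead of its need for evidence.

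### 5.2 The Warning Allowance

The rule has a slashing fraction $\alpha\in(0,1]$, a slope $b>0$ and an initial allowance $w\ge1$. It keeps one counter $u_i$ per service, initially zero. In round $t$:

- If $u_i<w+b\ln t$, the query on service $i$ is *free*. The posted fine is $0$, and a detection is a *warning* that increases $u_i$ by one.
- Otherwise the query is *fined*, and the posted fine is $\alpha$ times the remaining stake.

## 6 Security Analysis

### 6.1 Main Theorem

**Theorem 4 (Constant Stake Suffices).** *Suppose $m:=p\alpha S>1$ and $b>1/I(m)$. For every $\zeta>0$ and all sufficiently large $w$, every cautious provider satisfies the following with probability at least $1-\zeta$:*

1. *It never cheats on a fined query, and so is never slashed.*
2. *As $t\to\infty$, it cheats at most $(b/p+o(1))\ln t$ times per service in the first $t$ rounds.*

*Proof.* Choose $J$ with $1/b<J<I(m)$. By the strong law, $\ell_n(m)/n\to I(m)$ almost surely. For large $w$, with probability at least $1-\zeta/2$, we therefore have $\ell_n(m)\ge Jn$ for all $n\ge w$ on all tapes.

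By Definition 2, the probability that the provider cheats in some round $t$ at evidence $G\ge J(w+b\ln t)$ is at most

$$Ke^{-Jw}\sum_{t\ge1}t^{-bJ}.$$

This is below $\zeta/2$ for large $w$. Exclude both bad events.

Suppose there is a first cheat on a fined query, on service $i$ in round $t$. The stake is intact, so the margin is $m$. All $n$ earlier detections on $i$ were warnings, and $n\ge w+b\ln t$. The allowance increases with time, so every query on $i$ since the $n$th warning was fined and was answered honestly. The record is therefore $(n+X_n,n)$. By (4),

$$G\ge\ell_n(m)\ge J(w+b\ln t),$$

a contradiction. This proves the first claim.

By round $t$, each service has had at most $w+1+b\ln t$ detections. The second claim follows because $(n+X_n)/n\to1/p$ almost surely. ∎

Only $w$ depends on $K$, so a single one-round stake secures all the services.

An informed provider can use the warnings too, so the rule is not exactly incentive compatible. Under the stake condition of [1], it gains nothing else.

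**Proposition 1 (Informed Providers).** *Let $K=1$, $\delta\in(0,1)$ and $S\ge\frac1{p\alpha}+\frac{\delta}{1-\delta}$. Under the allowance rule, no strategy improves on honesty by more than $\bigl(w+1+b\ln\frac1{1-\delta}\bigr)/p$ in expected $\delta$-discounted payoff.*

The proof is in Appendix A.

### 6.2 Parameter Selection and Asymptotics

The remaining results cover all protocols of Section 3.1, with fines depending arbitrarily on the public history.

**Lemma 4 (Forced Detections).** *Suppose all margins are at most $M\ge1$, which may depend on $T$. Then w.h.p. every $R$-no-regret provider is detected more than $(1-\varepsilon)\Lambda/I((1+\varepsilon)M)$ times on each service.*

*Proof.* Let $y=(1+\varepsilon)M$ and $N=\lfloor(1-\varepsilon)\Lambda/I(y)\rfloor+1=O(\Lambda)$. Suppose the tapes are typical and service $i$ has fewer than $N$ detections. For large $T$ it then has at least $T/2$ honest answers. Each adds at least $\varepsilon/2$ to $\mathrm{Reg}^y_i$, so $\mathrm{Reg}_i^y(T)\ge\varepsilon T/4$.

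By (3) and Lemma 2, $L_i^y(T)\le(1-\varepsilon/2)\Lambda$. Lemma 3 bounds the probability of this outcome by $4e^{-\varepsilon\Lambda/2}/\varepsilon\to0$. ∎

For $R=T^{o(1)}$, no protocol with margins at most $m$ can therefore avoid $(1-o(1))\ln T/I(m)$ detections per service. Theorem 4 approaches this rate as $b\downarrow1/I(m)$. The lemma also yields the cost of refusing to forgive.

**Corollary 3 (The Price of 1-Round IC).**

1. *If $pS\le(1-\varepsilon)K\Lambda/\ln\Lambda$, then under every protocol, every $R$-no-regret provider w.h.p. faces a query that violates 1-Round IC within $T$ rounds.*
2. *If $pS\ge(1+\varepsilon)K\Lambda/\ln\Lambda$, some protocol holds. Against the providers that witness this in Definition 3, it w.h.p. satisfies 1-Round IC at all $KT$ queries.*

*Proof.* For the first part, apply Lemma 4 with $M=K\Lambda$ and with $\varepsilon/2$ in place of $\varepsilon$. By (2), there are w.h.p. at least $(1-\varepsilon/2-o(1))K\Lambda/\ln\Lambda>pS$ detections in total. They cannot all carry a fine of at least $1/p$.

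For the second part, put

$$\nu=\lceil(1+\varepsilon/2)\Lambda/\ln\Lambda\rceil,\qquad M=\Lambda/\ln^2\Lambda,\qquad\gamma=(1+\varepsilon/4)\Lambda.$$

On each service, post $1/p$ until its $\nu$th detection and $M/p$ afterwards, capped by the remaining stake. For large $T$ we have $K\nu+M\le pS$, so the cap does not bind before a large fine has been paid.

On typical tapes, $\ell_\nu(M)=(1+\varepsilon/2-o(1))\Lambda>\gamma$. By (4), the first cheat at a large fine would occur at evidence above $\gamma$. Without such a cheat, each service sees at most $\nu+X_\nu=T^{o(1)}$ cheats and every margin is at least $1$. Lemma 1 completes the proof. ∎

## 7 Numerical Illustration

Take $p=0.01$ and $\alpha=0.2$, matching the EigenAI calibration of [1]. The table gives the approximate stake at which $\Gamma=\ln T$, as a multiple of the one-round stake $1/(p\alpha)$. The entries evaluate the leading-order criterion. They are neither simulations nor finite-horizon guarantees.

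| Arrangement | $T=10^4$ | $T=10^6$ |
|---|---:|---:|
| One service | 43 | 85 |
| Four services, separate stakes (total) | 170 | 340 |
| Four services, one shared stake | 830 | 3,000 |

The allowance rule works at any multiple above $1$. At multiple $2$ it needs a slope $b>1/I(2)\approx5.1$.

For comparison, the multiple in [1] is $1.04$ at $\delta=0.95$. That figure concerns an informed provider who looks about twenty rounds ahead. An informed provider who plans over all $T$ rounds without discounting requires a stake of order $T$. The learning requirement applies even to a provider that does not plan the depletion at all.

## 8 Conclusion

A stake that faces a learner must pay for the provider's experiments and still be large enough to deter it afterwards. For non-increasing fines and subpolynomial stake, the capacity $\Gamma$ determines to first order whether it can do both. Harsh fixed fractions and shared stakes lower that capacity. A logarithmic allowance of warnings removes the conflict for cautious learners.

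We have not treated ejection, top-ups, false accusations, or providers who know that their detection probabilities on different services are related. The corresponding thresholds remain open.

## Appendix A: Remaining Proofs

*Proof of Lemma 1.* We use the deviation inequality of Garivier and Cappé [12, Theorem 10], in the following form. For any predictable sampling rule, $t\ge2$ and $\gamma>0$, the record $(k,n)$ before round $t$ satisfies

$$\mathbb P\bigl(n>kp_i,\ k\,\mathrm{kl}(n/k,p_i)>\gamma\bigr)\le e\lceil\gamma\ln t\rceil e^{-\gamma}.$$

Regret increases only at honest answers with $p_iF<1$, and then by at most $1$. At such a query, $G>\gamma$ implies the event above. In round $1$ we have $G=0$.

The regret of KL-UCB is therefore at most $\sum_{2\le t\le T}e\lceil\ln^2t\rceil/t=O(\ln^3T)$. For $\gamma=(1+\varepsilon)\Lambda$ and large $T$, the regret of the $\gamma$-test is at most

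$$eT\lceil\gamma\ln T\rceil e^{-\gamma}=R\,e^{-\varepsilon\Lambda}\,O(\ln^2T)\le R.$$

If $R=T^{o(1)}$, then $\gamma\ge(1+\varepsilon/2)\ln T$ for large $T$. A cautious provider then cheats at evidence above $\gamma$ with probability at most $KTe^{-\gamma}\to0$. KL-UCB is cautious by definition.

For Thompson sampling we use the beta–binomial identity and a waiting-time argument, as in [13]. The rule always cheats if $F\le1$. If $F>1$, it cheats with probability $q=\Pr[\mathrm{Bin}(k+1,1/F)\ge n+1]$. Thus

$$\frac1F\Pr[\mathrm{Bin}(k,1/F)\ge n]\ \le\ q\ \le\ \Pr[\mathrm{Bin}(k,1/F)\ge n]\ \le\ e^{-G},$$

where the last step is Chernoff's bound. So the rule is cautious.

It remains to count its honest answers at queries with $1<F<1/p_i$. Under a schedule, such queries have $F\le S$ and $n<S$. Write $f_k(n)=\Pr[\mathrm{Bin}(k,p_i)=n]$, so that $q\ge f_k(n)/S$.

Condition on the tapes, which determine $n$ from $k$. The expected number of such queries at cheat count $k$ is at most $S/f_k(n)$ if $n<S$, and is zero otherwise. Averaging over the tapes gives at most $S\lceil S\rceil$ for each $k$.

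Now let $T\ge3$ and $k\ge8S^2\ln T$. The mean of $\mathrm{Bin}(k+1,1/F)$ is at least $8S\ln T\ge2n$, so Chernoff's bound gives $1-q\le1/T$. The total is therefore at most $S\lceil S\rceil\lceil8S^2\ln T\rceil+1$. ∎

*Proof of Lemma 2.* The variable $X_n$ is a sum of $n$ independent geometric variables with mean $\mu$ and variance $v=(1-p)/p^2$. Markov's inequality gives $\mathbb P(N+X_N>N\Lambda)\le1/(p\Lambda)$. The Hájek–Rényi inequality [14] gives

$$\mathbb P\Bigl(\max_{1\le n\le N}\frac{|X_n-n\mu|}{\sqrt n}\ge u\Bigr)\le\frac v{u^2}\sum_{n\le N}\frac1n\le\frac{v(1+\ln N)}{u^2}.$$

Take $u=(\Lambda(1+\ln N))^{1/4}$. Since $\ln N=o(\Lambda)$, this probability tends to zero and $u=o(\sqrt\Lambda)$.

The inequality $\ln(1+x)\le x$ gives $\mu\,d(y)\le1-1/y$. By (2), $I(y)\ge(1-1/y)^2/2$. Hence, outside the exceptional event,

$$|\ell_n(y)-nI(y)|=|X_n-n\mu|\,d(y)\le\frac{\sqrt2\,u}{\mu}\sqrt{nI(y)}.$$

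Set $z=\sqrt2\,u/\mu$ and take a union bound over the $K$ tapes. ∎

*Proof of Proposition 1.* Define

$$V(s)=\max\Bigl\{0,\ \frac1{1-\delta}-\frac{p\alpha s}{1-\delta+\delta p\alpha}\Bigr\}.$$

The second term is the always-cheat gain computed in [1], and it vanishes at $s_*=\frac1{p\alpha}+\frac\delta{1-\delta}$. Let

$$Q(s)=1-p\alpha s+\delta\bigl[pV((1-\alpha)s)+(1-p)V(s)\bigr].$$

Substitution gives $Q=V$ on $[0,s_*]$. Since $Q$ is non-increasing, $Q\le0=V$ beyond $s_*$. Also $\delta V\le V$, and the stake changes only after a cheat on a fined query. Iterating these inequalities bounds the expected discounted net gain from fined queries by $V(S)=0$.

Each free cheat produces a warning with probability $p$. The expected discounted gain from free cheats is therefore $1/p$ times the expected discounted number of warnings. By summation by parts and Jensen's inequality, that number is at most

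$$(1-\delta)\sum_{t\ge1}\delta^{t-1}(w+1+b\ln t)\le w+1+b\ln\frac1{1-\delta}.\qquad∎$$
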